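# Inductive inference and the degrees of translations between computable numberings

Claude

*Autonomous unpublished manuscript*

**Keywords:** computable numberings, inductive inference, Rogers semilattices, Turing degrees

**Abstract.** Any two computable numberings of a TxtEx-learnable family of c.e. sets can be translated into each other with the help of the halting problem. We ask which oracles are really needed. The *spectrum* of a computable family is the class of oracles which make all of its computable numberings equivalent. We characterize the Turing degrees which are least in the spectrum of some TxtEx-learnable family. They include all d.c.e. degrees, but they omit a 3-c.e. degree and all 1-generic degrees. In contrast, the oracles which uniformize any given total $\Pi^0_2$ relation form the spectrum of a TxtBC-learnable family. Such families therefore realize every degree below $\mathbf 0'$, the class of PA degrees and the class of DNC degrees. The proof rests on a general theorem: every principal filter of a Rogers semilattice is again a Rogers semilattice, by an isomorphism which respects reducibility relative to every oracle.

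## 1. Introduction

A computable numbering of a family of computably enumerable (c.e.) sets is a programming system for that family, and a reduction between two numberings is a translation of programs. Ambos-Spies, Badaev and Goncharov [1] studied a conjecture of Stephan which relates such translations to learning from text. They proved the direction already known to Stephan: all computable numberings of an explanatorily (TxtEx) learnable family are $\mathbf 0'$-equivalent. They refuted the converse, and they showed that $\mathbf 0'$-equivalence of all computable numberings is independent of behaviorally correct (TxtBC) learnability.

These results use the halting problem as a threshold. We look instead at all oracles which suffice. For a computable family $\mathcal A$ let
$$\operatorname{Spec}(\mathcal A)=\{X:\text{any two computable numberings of }\mathcal A\text{ are }X\text{-equivalent}\}.$$
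If this *spectrum* has a member of least Turing degree, we call that degree the *degree of $\mathcal A$*. Our question is the following.

> Which degrees do learnable families have? In particular, is the bound $\mathbf 0'$ the only restriction which TxtEx-learnability imposes?

The bound is not the only restriction. We show that membership in the spectrum of a TxtEx-learnable family depends only on the ability to compute fast-growing functions (Theorem 3.1). From this we obtain an exact description of the degrees of these families (Theorem 4.1). They are the degrees of the sets $D$ with a computable guessing procedure for which $D$ can find the final hypothesis and can bound the last use of each false hypothesis. Every d.c.e. degree is of this kind. Some 3-c.e. degree is not, and no 1-generic degree is (Theorem 4.2).

These gaps are caused by explanatory learning. The reductions between two computable numberings are the selectors of a total $\Pi^0_2$ relation. We prove that, for *every* total $\Pi^0_2$ relation, the oracles computing a selector form the spectrum of a TxtBC-learnable family (Theorem 6.1). In particular every degree below $\mathbf 0'$ is the degree of such a family. So there are families which pass Stephan's test of $\mathbf 0'$-equivalence, but whose degree alone shows that they are not TxtEx-learnable.

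The difficulty in Theorem 6.1 is to control all computable numberings of the family at once. We do this by showing that any principal filter of the Rogers semilattice of any computable family is the whole Rogers semilattice of another family (Theorem 5.1 and Corollary 5.1). Goncharov and Badaev [15] constructed an infinite family which has only one computable numbering up to equivalence and has a least member under inclusion. By Theorem 5.1, a family with only one computable numbering can contain a copy of the entire lattice of c.e. sets. This also answers Open Problem 2 of [1].

Our definitions are modelled on the categoricity spectra of Fokina, Kalimullin and Miller [11]. Spectra of reductions between two fixed equivalence relations were studied in [12]. For computable structures, Csima and Ng [5] realized every degree below $\mathbf 0'$, and Csima and Rossegger [6] every degree between $\mathbf 0'$ and $\mathbf 0''$. Bazhenov and Yamaleev [3] found restrictions for rigid structures, and [7] treats degrees of categoricity which no single pair of copies witnesses. Results on structures do not simply transfer to numberings: the analogue of the theorem just quoted from [6] is false (Proposition 6.1).

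Section 2 fixes notation. Sections 3 and 4 treat explanatory learning. Section 5 contains the theorem on principal filters, and Section 6 applies it to behaviorally correct learning. Section 7 lists what remains open.

## 2. Preliminaries

For numberings we refer to [10]. A numbering $\alpha$ of a nonempty family $\mathcal A$ is *computable* if the sets $\alpha(n)$ are uniformly c.e., and $\mathcal A$ is *computable* if it has such a numbering. We write $\alpha\le_X\beta$ if $\alpha=\beta\circ f$ for some $f\le_T X$, and we omit $X$ if it is computable. Two numberings are *$X$-equivalent* if each is $X$-reducible to the other. The computable numberings of $\mathcal A$ modulo computable equivalence form the *Rogers semilattice* of $\mathcal A$, with the usual join $\alpha\oplus\beta$. We put
$$E_\gamma=\{\langle u,v\rangle:\gamma(u)=\gamma(v)\},$$
and call $\gamma$ *positive* if $E_\gamma$ is c.e. For computable $\gamma$ the set $E_\gamma$ is $\Pi^0_2$.

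We write $K$ for the halting problem and $\sqsubseteq$ for the initial segment relation. The sets $U$ and $V$ are the *left* and *right part* of $U\oplus V=\{2x:x\in U\}\cup\{2x+1:x\in V\}$. The classical facts on degrees which we use can be found in [8,18].

A *text* for $L$ is an infinite sequence of numbers and pause symbols whose content, that is, the set of numbers occurring in it, is $L$. A *learner* $M$ is a total function from finite sequences to numbers. It TxtEx-learns $L$ if on every text for $L$ its outputs converge to an $e$ with $W_e=L$. It TxtBC-learns $L$ if on every text for $L$ almost all of its outputs are indices of $L$. A family is *learnable* in either sense if one computable learner learns all of its members. Every family of finite sets is TxtEx-learnable.

**Proposition 2.1** ([4])**.** *If $M$ TxtEx-learns $L$, then some sequence $\sigma$* stabilizes *$M$ on $L$. That is, $\operatorname{content}(\sigma)\subseteq L$, and $M(\sigma\tau)=M(\sigma)$ whenever $\operatorname{content}(\tau)\subseteq L$. Every such $\sigma$ satisfies $W_{M(\sigma)}=L$.*

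**Lemma 2.1.** *If $E_\gamma$ is c.e. in $X$ for every computable numbering $\gamma$ of $\mathcal A$, then $X\in\operatorname{Spec}(\mathcal A)$. The converse holds if $\mathcal A$ has a positive computable numbering.*

**Proof.** To reduce $\alpha$ to $\beta$, search through an enumeration of $E_{\alpha\oplus\beta}$. Conversely, if $\pi$ is positive and $\gamma=\pi\circ f$, then $E_\gamma$ is c.e. in $f$. □

## 3. Spectra of computable TxtEx-learnable families

An *approximation* is a computable function $a:\mathbb N^2\to\{0,1\}$ such that $\lim_s a(p,s)$ exists for every $p$. We call $p$ *true* if this limit is $1$ and *false* otherwise. A *one-sided modulus* for $a$ is a total function $b$ such that
$$p\text{ is false and }s\ge b(p)\ \Rightarrow\ a(p,s)=0.$$
Nothing is required for true $p$. Let $\operatorname{Mod}(a)$ be the class of oracles which compute a one-sided modulus for $a$.

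**Theorem 3.1.**

(a) *The spectrum of a computable TxtEx-learnable family is an intersection of countably many classes $\operatorname{Mod}(a)$.*

(b) *Every class $\operatorname{Mod}(a)$ is the spectrum of a computable family of finite sets.*

In the next four lemmas, $\gamma$ is a computable numbering of a TxtEx-learnable family $\mathcal A$. The first lemma is contained in [1, Section 3]; see also [17].

**Lemma 3.1.** *$E_\gamma\le_T K$.*

**Proof.** Let $M$ learn $\mathcal A$. By Proposition 2.1, $\gamma(u)=\gamma(v)$ iff some sequence stabilizes $M$ on both sets. So $E_\gamma$ is $\Sigma^0_2$ as well as $\Pi^0_2$. □

An *enumeration* of $\gamma$ is a computable array of canonically given finite sets $\gamma^s(u)$, increasing in $s$, with union $\gamma(u)$. Call it *synchronized* if
$$\gamma(u)=\gamma(v)\ \Rightarrow\ \gamma^s(u)=\gamma^s(v)\text{ for almost all }s.\tag{1}$$

**Lemma 3.2.** *$\gamma$ has a synchronized enumeration.*

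**Proof.** Let $G^t(u)$ be any enumeration of $\gamma$, and let $E^t$ be a computable approximation to $E_\gamma$. Put $\gamma^0(u)=\emptyset$. Given the sets $\gamma^s(u)\subseteq\gamma(u)$, find the least $t>s$ such that $E^t$ is an equivalence relation on $\{0,\dots,s\}$ and, for all $u\le s$,
$$U(u):=\bigcup\{\gamma^s(v)\cup G^s(v): v\le s,\ \langle u,v\rangle\in E^t\}\subseteq G^t(u).$$
Every sufficiently large $t$ has these properties. Let $\gamma^{s+1}(u)=U(u)$ for $u\le s$, and $\gamma^{s+1}(u)=\emptyset$ for $u>s$.

This is an enumeration of $\gamma$. If $\gamma(u)=\gamma(v)$ and $s$ is large, then $u$ and $v$ are $E^t$-equivalent for the chosen $t$, so $U(u)=U(v)$. □

Fix a synchronized enumeration, and let $a_\gamma(\langle u,v\rangle,s)=1$ iff $\gamma^s(u)=\gamma^s(v)$. Then $a_\gamma$ is an approximation whose true arguments are the elements of $E_\gamma$.

Criteria for the existence of positive numberings go back to Badaev [2]. We prove the instance we need.

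**Lemma 3.3.** *$\mathcal A$ has a positive computable numbering.*

**Proof.** Given $u$ and $s$, put $u_s=u$. For $t\ge s$ let $u_{t+1}$ be the least $v$ with $\gamma^t(v)=\gamma^t(u_t)$. The sequence $(u_t)$ is nonincreasing, so it has a limit $\ell(u,s)$. The sets $\gamma^t(u_t)$ increase with $t$. Hence
$$\pi(\langle u,s\rangle):=\bigcup_{t\ge s}\gamma^t(u_t)=\gamma(\ell(u,s))$$
defines a computable numbering.

By (1), $\ell(u,s)$ is the least $\gamma$-index of its set. Every least index $u$ equals $\ell(u,s)$ for large $s$, so $\pi$ numbers $\mathcal A$. Finally, two $\pi$-indices name the same set iff their sequences have the same limit. This holds iff the sequences agree at some stage, which is a c.e. condition. □

**Lemma 3.4.** *$\operatorname{Spec}(\mathcal A)\subseteq\operatorname{Mod}(a_\gamma)$.*

**Proof.** Put $\gamma^*(2u)=\gamma(u)$ and
$$\gamma^*(2\langle u,v,r\rangle+1)=\begin{cases}\gamma(v)&\text{if }\gamma^s(u)=\gamma^s(v)\text{ for some }s\ge r,\\ \gamma(u)&\text{otherwise.}\end{cases}$$
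This is a computable numbering of $\mathcal A$: follow $\gamma^s(u)$ until such a stage occurs, and follow $\gamma^s(v)$ afterwards.

Let $X\in\operatorname{Spec}(\mathcal A)$. By Lemmas 2.1 and 3.3, $E_{\gamma^*}$ is c.e. in $X$. For all $u,v$ there is an $r$ with $\gamma^*(2\langle u,v,r\rangle+1)=\gamma^*(2u)$. Let $b(\langle u,v\rangle)$ be the first such $r$ found by $X$. If $\gamma(u)\ne\gamma(v)$, then $\gamma^s(u)\neq\gamma^s(v)$ for all $s\ge r$. So $b$ is a one-sided modulus. □

**Proof of Theorem 3.1.** (a) If $b$ is a one-sided modulus for $a$, then $p$ is true iff $a(p,s)=1$ for some $s\ge b(p)$. So $E_\gamma$ is c.e. in every member of $\operatorname{Mod}(a_\gamma)$. Lemmas 2.1 and 3.4 now give
$$\operatorname{Spec}(\mathcal A)=\bigcap_\gamma\operatorname{Mod}(a_\gamma),\tag{2}$$
where $\gamma$ ranges over the computable numberings of $\mathcal A$.

(b) Call $t$ a *splitting stage* for $p$ if $a(p,t)=0$ and either $t=0$ or $a(p,t-1)=1$. For $i\le1$ let $\gamma^s(2p+i)$ consist of

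- the number $\langle p,0\rangle$;
- the numbers $\langle p,2t+1+i\rangle$, where $t\le s$ is a splitting stage for $p$;
- the numbers $\langle p,2t+2-i\rangle$, where $t$ is a splitting stage for $p$ and $a(p,t')=1$ for some $t'$ with $t<t'\le s$.

This enumerates a numbering $\gamma$ of a family $\mathcal A$ of finite sets. The enumeration is synchronized because the sets are finite, and $a_\gamma(\langle 2p,2p+1\rangle,s)=a(p,s)$. By Lemma 3.4, $\operatorname{Spec}(\mathcal A)\subseteq\operatorname{Mod}(a)$.

Conversely, let $b$ be a one-sided modulus for $a$, and let $\eta$ be a computable numbering of $\mathcal A$. Then $\eta(x)=\eta(x')$ iff both sets contain the same number $\langle p,0\rangle$ and one of the following holds:

- $a(p,s)=1$ for some $s\ge b(p)$;
- there is a splitting stage $t\le b(p)$ for $p$, and for the last such $t$ the two sets share one of $\langle p,2t+1\rangle$ and $\langle p,2t+2\rangle$.

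Indeed, for true $p$ the first clause holds and only one member of $\mathcal A$ contains $\langle p,0\rangle$. For false $p$ the first clause fails, $t$ is the last splitting stage of all, and the two numbers distinguish $\gamma(2p)$ from $\gamma(2p+1)$. So $E_\eta$ is c.e. in $b$, and Lemma 2.1 applies. □

**Corollary 3.1.** *If a TxtEx-learnable family has two inequivalent computable numberings, then its spectrum has measure zero and contains no set of hyperimmune-free degree.*

**Proof.** By Lemma 2.1 some $E_\gamma$ is not c.e. By the theorem of de Leeuw, Moore, Shannon and Shapiro, the oracles in which it is c.e. form a null class. This class contains the spectrum.

Any function which majorizes a one-sided modulus is again one. So if a set of hyperimmune-free degree belonged to the right side of (2), then so would $\emptyset$. □

## 4. Degrees of computable TxtEx-learnable families

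Call a set $D$ *self-correcting* if there are a computable function $f(n,s)$ and $D$-computable functions $g(n)$ and $c(n,v)$ such that, for all $n,v,s$,
$$\lim_s f(n,s)=g(n)\quad\text{and}\quad g(n)\equiv D(n)\pmod 2,\tag{3}$$
$$v\not\equiv D(n)\pmod 2\ \text{ and }\ s\ge c(n,v)\ \Rightarrow\ f(n,s)\ne v.\tag{4}$$
Think of $v$ as a hypothesis which asserts that $D(n)$ is the parity of $v$. The set $D$ has to bound the last use of each false hypothesis. It need not know which false hypotheses will be used.

**Theorem 4.1.** *For a set $D$ the following are equivalent.*

(i) *$\deg(D)$ is the degree of a computable TxtEx-learnable family.*

(ii) *$\deg(D)$ is the degree of a computable family of finite sets.*

(iii) *$D$ is self-correcting.*

We use the following countable form of Selman's theorem [19], with the usual proof.

**Lemma 4.1.** *Let $E_0,E_1,\dots$ be nonempty sets. Suppose that $D\le_T X$ whenever each $E_j$ is c.e. in $X$. Then the graph of the characteristic function of $D$ is enumeration reducible to $E_0\oplus\dots\oplus E_k$ for some $k$.*

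**Proof.** For strings of numbers $p\sqsubseteq q$, call $q$ a *$k$-extension* of $p$ if $q(\langle j,m\rangle)\in E_j$ whenever $j\le k$ and $|p|\le\langle j,m\rangle<|q|$.

Start with the empty string $p_0$. Given $p_k$, first pass to a $k$-extension $q$ such that $\Phi_k^q(n){\downarrow}\ne D(n)$ for some $n$, if there is one. Then pass to a longer $k$-extension $p_{k+1}$ whose $j$th column contains all elements of $E_j$ below $k$, for each $j\le k$.

Let $w=\bigcup_k p_k$. The range of the $j$th column of $w$ differs finitely from $E_j$. So each $E_j$ is c.e. in $w$, and $D=\Phi_k^w$ for some $k$. Then no $k$-extension of $p_k$ makes $\Phi_k$ give a wrong value, and all long initial segments of $w$ are $k$-extensions of $p_k$. Hence $D(n)=i$ iff $\Phi^q_k(n)=i$ for some $k$-extension $q$ of $p_k$. This is the required reduction. □

**Proof of Theorem 4.1.** Clearly (ii) implies (i).

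(i) ⇒ (iii). Let $\mathcal A$ be TxtEx-learnable and have degree $\deg(D)$. By Lemma 2.1, we may apply Lemma 4.1 to the sets $E_\gamma$ of all computable numberings of $\mathcal A$. Joining finitely many numberings, we get one computable numbering $\gamma$ of $\mathcal A$ and a computable sequence of triples $(n_j,i_j,F_j)$, with $i_j\le1$ and $F_j$ finite, such that
$$D(n)=i\iff\exists j\,(n_j=n\ \&\ i_j=i\ \&\ F_j\subseteq E_\gamma).$$
Call $v=2j+i_j$ a *hypothesis for $n_j$*. Say that it *holds at $t$* if $a_\gamma(p,t)=1$ for all $p\in F_j$.

By Lemma 3.4, $D$ computes a one-sided modulus $b$ for $a_\gamma$. In particular $E_\gamma$ is c.e. in $D$. So $D$ computes a function $g$ such that $g(n)$ is a hypothesis $2j+i_j$ for $n$ with $F_j\subseteq E_\gamma$. This hypothesis has parity $D(n)$ and holds at almost all stages.

By Lemmas 2.1 and 3.1 we have $D\le_T K$, so $g$ has a computable approximation $g_t$. Let $f(n,s)=g_t(n)$ for the least $t\ge s$ such that $g_t(n)$ is a hypothesis for $n$ which holds at $t$. Then $f$ is computable and satisfies (3).

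Put $c(n,v)=\max(\{0\}\cup\{b(p):p\in F_j\})$, where $j=\lfloor v/2\rfloor$. If $v$ is a hypothesis for $n$ of the wrong parity, then $F_j\not\subseteq E_\gamma$, so $v$ holds at no $t\ge c(n,v)$. This gives (4).

(iii) ⇒ (ii). By Theorem 3.1(b), it suffices to find an approximation $a$ with $\operatorname{Mod}(a)=\{X:D\le_T X\}$. For $p=\langle n,v\rangle$ define $a(p,s)$ and finite sets $H_s$ by recursion, starting with $H_0=\{v\}$.

- If $f(n,s)\notin H_s$, put $a(p,s)=0$ and $H_{s+1}=H_s$.
- If $f(n,s)\in H_s$, put $a(p,s)=1$ and
$$H_{s+1}=H_s\cup\{f(n,t):t\le s,\ f(n,t)\equiv v\pmod 2\}.$$

By (3), the set $H=\bigcup_sH_s$ is finite, $a(p,s)$ converges, and $p$ is true iff $g(n)\in H$. Thus $\langle n,g(n)\rangle$ is true, and every true $\langle n,v\rangle$ satisfies $v\equiv D(n)\pmod 2$. A one-sided modulus enumerates the true arguments, so it computes $D$.

It remains to compute a one-sided modulus $b$ from $D$. Suppose first that $v\equiv D(n)\pmod 2$. Let $b(p)$ be the least $t$ with $f(n,t)=g(n)$. If $a(p,s)=1$ for some $s\ge b(p)$, then $g(n)\in H_{s+1}$, so $p$ is true.

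Now suppose that $v\not\equiv D(n)\pmod 2$. Let $b(p)$ be the least $r$ such that $c(n,w)\le r$ for all $w\in H_r$. Such an $r$ exists because $H$ is finite. By (4) and induction, $H_s=H_r$ and $a(p,s)=0$ for all $s\ge r$. □

**Corollary 4.1.** *Suppose that $D\le_T K$ is c.e. in a c.e. set $C\le_T D$. Then $\deg(D)$ is the degree of a computable family of finite sets. In particular this holds for every d.c.e. set $D$.*

**Proof.** Fix a computable relation $R$ such that $n\in D$ iff $R(n,\rho)$ for some binary string $\rho\sqsubseteq C$. Fix an enumeration $C_s$ and a computable approximation $D_t$, and identify strings with numbers. Call $\rho$ *eligible* for $n$ at $s$ if $R(n,\rho)$, $\rho\sqsubseteq C_s$, and $D_t(n)=1$ for some $t$ with $|\rho|\le t\le s$. Let $f(n,s)=2\rho+1$ for the shortest eligible $\rho$, and let $f(n,s)=0$ if there is none.

If $n\in D$, then $D$ finds the shortest $\rho\sqsubseteq C$ with $R(n,\rho)$ and a stage $s_0$ at which it is eligible. From $s_0$ on, $f(n,s)=2\rho+1$. Put $g(n)=2\rho+1$ and $c(n,v)=s_0$.

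If $n\notin D$, then only finitely many strings are ever eligible, and none of them is an initial segment of $C$. Put $g(n)=0$. Let $c(n,2\rho+1)$ be a stage by which $C\restriction|\rho|$ has settled, and let $c(n,v)=0$ for even $v$.

Thus $D$ is self-correcting. By Lachlan's observation, every d.c.e. set is c.e. in a c.e. set which it computes. □

The next theorem shows that this is optimal in the Ershov hierarchy.

**Theorem 4.2.** *None of the following is the degree of a computable TxtEx-learnable family:*

(a) *a certain 3-c.e. degree;*

(b) *any nonzero degree which is computable from a 1-generic set.*

**Proof.** (a) We build a 3-c.e. set $D$ which is not self-correcting. For each partial computable function $\varphi$ and Turing functionals $\Phi,\Psi$, we require that $(f,g,c)=(\varphi,\Phi^D,\Psi^D)$ is not a triple of total functions satisfying (3) and (4). The strategy picks a witness $x$ larger than all numbers and uses seen so far, and proceeds as follows.

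1. Wait until $\Phi^D(x)$ converges to an even number $v$. Put $x$ into $D$.
2. Wait until $\Psi^D(x,v)$ converges to a number $r$. Remove $x$ from $D$.
3. Wait until $\varphi(x,s){\downarrow}=v$ for some $s\ge r$. Put $x$ into $D$ again.

Order the strategies in type $\omega$. Whenever one acts, all later ones abandon their witnesses, without changing $D$ on them, and start again. So every strategy is restarted finitely often, and $D$ is 3-c.e.

In the final run of a strategy, step 2 restores the computation found in step 1, and step 3 restores the computation found in step 2. If the run waits forever in step 1, then $x\notin D$ but $\Phi^D(x)$ is not an even number. If it waits forever in step 2, then $\Psi^D$ is not total. If it waits forever in step 3, then $\Phi^D(x)=v$ is not the limit of $\varphi(x,s)$. If it finishes, then $x\in D$, $v$ is even, and $\varphi(x,s)=v$ for some $s\ge\Psi^D(x,v)$, contrary to (4).

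(b) Let $G$ be 1-generic, and let $D=\Phi^G$ be self-correcting via $f$, $g$ and $c=\Psi^G$. Say that a string $\rho$ *rejects* $(n,v)$ with bound $r$ if $\Phi^\rho(n){\downarrow}\not\equiv v\pmod 2$ and $\Psi^\rho(n,v){\downarrow}=r$.

Consider the strings which reject some $(n,v)$ with bound $r$ although $f(n,s)=v$ for some $s\ge r$. They form a c.e. set which contains no initial segment of $G$. So some $\sigma\sqsubseteq G$ has no extension in this set.

Let $R$ be the c.e. set of pairs rejected by extensions of $\sigma$. It contains every $(n,v)$ with $v\not\equiv D(n)\pmod 2$, and it contains no pair $(n,g(n))$. Given $n$ and $s$, enumerate $R$ until, for some $i\le1$, all pairs $(n,v)$ with $v\le s$ and $v\not\equiv i\pmod 2$ have appeared. Put $D_s(n)=i$.

Then $D_s(n)=D(n)$ for all $s\ge g(n)$. Since $g\le_T D$, the set $D$ is Turing equivalent to the c.e. set $\{\langle n,s\rangle:\exists t>s\ D_t(n)\ne D_s(n)\}$. Every c.e. set computable from a 1-generic set is computable. Hence $D$ is computable. □

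## 5. A class whose numberings form a prescribed principal filter

Given a numbering $\beta$, we now eliminate all numberings which are not above $\beta$. We pad the members of the family with one c.e. set $Q$, and we add finite sets which every numbering is obliged to list. For a numbering $\mu$, write $\hat\mu(x)=Q\oplus\mu(x)$.

**Theorem 5.1.** *Let $\beta$ be a computable numbering of a family $\mathcal B$. There are an infinite c.e. set $Q$, a computable numbering $\alpha$ of a family $\mathcal A$, and a computable function $h$ with the following properties.*

(a) *$\hat\beta\le\alpha$. For every $y$, either $\alpha(y)=Q\oplus\beta(h(y))$, or $\alpha(y)$ is finite and its left part is not contained in $Q$.*

(b) *Every computable numbering of $\mathcal A$ is equivalent to $\alpha\oplus\hat\mu$ for some computable numbering $\mu\ge\beta$ of $\mathcal B$.*

**Proof.** Let $\gamma_0,\gamma_1,\dots$ effectively list all computable numberings of families of c.e. sets, with uniform enumerations $\gamma_k^s$. Fix an enumeration $\beta^s$ of $\beta$.

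*Strategy.* Each $\alpha$-index carries a private marker. A marker is released into $Q$ only after the relevant $\gamma_k$-indices which contain it have also enumerated its successor. Such indices are thereby forced to follow the $\alpha$-index. This device is familiar from [1, Section 4] and [9].

Two further rules deal with the other $\gamma_k$-indices. First, $\alpha$-indices abandoned by a strategy are taken over by a strategy of higher priority. Second, released markers are copied with a delay. A $\gamma_k$-index which has once run ahead of the relevant $\alpha$-indices then stays ahead, so we know at a finite stage that its set is infinite. A similar effect underlies Friedberg's example discussed in [16].

*Terminology.* The $\alpha$-indices are called *followers* and are created in the order $0,1,2,\dots$. A follower $y$ has a fixed target $h(y)$ and an *owner*, which is a binary string and may be shortened later.

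The *markers of $y$* are the numbers $\langle y,t\rangle$ given to $y$ at the stages $t$ at which it is created or moves. The *date* of $\langle y,t\rangle$ is $t$. A marker is *live* until it enters $Q$. We write $\alpha^s(y)$ for the part of $\alpha(y)$ enumerated before stage $s$.

Write $\sigma<_L\tau$ if $\rho0\sqsubseteq\sigma$ and $\rho1\sqsubseteq\tau$ for some $\rho$. A string $\tau$ *watches* an existing follower if its owner $\sigma$ satisfies $\sigma<_L\tau$ or $\tau0\sqsubseteq\sigma$.

*Stage $s$.*

1. Define a binary string $\delta_s$ of length $s$. Suppose $\tau=\delta_s\restriction k$ is given, with $k<s$. Let $t$ be the last stage before $s$ with $\tau0\sqsubseteq\delta_t$, or $0$ if there is none.

   Call $x$ *tied to $y$* if $\tau$ watches $y$ and $\gamma_k^s(x)=\alpha^s(y)$. Call $x$ *free* if the left part of $\gamma_k^s(x)$ contains a number $\langle y',t'\rangle$ with $t\le t'<s$ and contains no live marker of a follower watched by $\tau$.

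   Put $\delta_s(k)=0$ if both of the following hold, and $\delta_s(k)=1$ otherwise.

   (E1) Every follower watched by $\tau$ has some $x<s$ tied to it.

   (E2) Every $x<t$ is tied to some follower or is free.

2. If the owner $\sigma$ of a follower satisfies $\delta_s<_L\sigma$, replace it by the longest common initial segment of $\sigma$ and $\delta_s$.

3. Every follower $y$ whose owner is an initial segment of $\delta_s$ *moves*, as follows. Let $\langle y,r\rangle$ be its newest marker. Put all older markers of $y$ into $Q$. Put into the left part of $\alpha(y)$ the new marker $\langle y,s\rangle$ and all markers of date less than $r$ which entered $Q$ before stage $s$. Put $\beta^s(h(y))$ into the right part of $\alpha(y)$.

4. For every $\sigma\sqsubseteq\delta_s$ and $n\le s$, create a follower $y$ with owner $\sigma$ and $h(y)=n$. Put the marker $\langle y,s\rangle$ into the left part of $\alpha(y)$.

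Let $\mathcal A$ be the range of $\alpha$.

*Verification.* The newest marker of a follower is always live, and it survives the next move of that follower. While a marker of $y$ is live, it belongs to the set of no other follower.

If $y$ moves infinitely often, then all of its markers enter $Q$ and it copies all of $Q$, so $\alpha(y)=Q\oplus\beta(h(y))$. Otherwise $\alpha(y)$ is finite and its last marker never enters $Q$. Followers owned by the empty string move at every later stage, and we can effectively find one with any given target. Hence $Q$ is infinite and (a) holds.

For (b), let $\gamma=\gamma_k$ be a numbering of $\mathcal A$. Let $\tau$ be the leftmost string of length $k$ which is an initial segment of infinitely many $\delta_s$. Fix $s_0>k$ such that $\delta_s<_L\tau$ fails for all $s\ge s_0$. Call a stage $s$ *expansionary* if $\tau0\sqsubseteq\delta_s$.

**Claim 1.** *From stage $s_0$ on, whether $\tau$ watches a given follower does not change. From that stage on, watched followers are created and move only at expansionary stages.*

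**Proof.** Suppose an owner $\sigma$ is replaced by $\rho$ at a stage $s\ge s_0$, so that $\delta_s<_L\sigma$. We cannot have $\sigma<_L\tau$, since then $\delta_s<_L\tau$. If $\tau0\sqsubseteq\sigma$, then $\delta_s$ cannot branch to the left of $\sigma$ within $\tau0$, so $\tau0\sqsubseteq\rho$. Conversely, if $\rho<_L\tau$ or $\tau0\sqsubseteq\rho$, then the same holds for $\sigma$.

For the second assertion, note that no initial segment of $\delta_s$ is to the left of $\tau$. □

From now on, *watched* refers to this final status. It is a decidable property of followers.

**Claim 2.** *An unwatched follower which moves only finitely often is created after every expansionary stage.*

**Proof.** Its final owner $\sigma$ is not an initial segment of $\tau$, is not to the left of $\tau$, and does not extend $\tau0$. So $\tau0<_L\sigma$, and the same holds for all of its earlier owners. At the end of an expansionary stage, no follower has such an owner. □

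**Claim 3.** *There are infinitely many expansionary stages.*

**Proof.** Otherwise let $t$ be the last one, or $0$ if there is none. By Claim 1 there are finitely many watched followers, and each moves finitely often. Since $\gamma$ lists their finite sets, (E1) holds for $\tau$ at all large stages.

Let $x<t$, and choose $y$ with $\gamma(x)=\alpha(y)$. If $y$ is watched, then $x$ is tied to $y$ at all large stages. Suppose $y$ is unwatched. Then $\alpha(y)$ contains no permanently live marker of a watched follower. It does contain a marker of date at least $t$, either because $y$ moves infinitely often or by Claim 2. So $x$ is free at all large stages.

Thus every large $s$ with $\tau\sqsubseteq\delta_s$ is expansionary, a contradiction. □

Let $t_0<t_1<\cdots$ be the expansionary stages from $s_0$ on.

**Claim 4.** *If $x<t_i$ is tied to $y$ at stage $t_i$, then $\gamma(x)=\alpha(y)$.*

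**Proof.** Consider the newest marker of $y$ at the beginning of stage $t_i$. It lies in the left part of $\gamma^{t_i}(x)$. By Claim 1, $y$ moves at most once from then until the beginning of stage $t_{i+1}$, so this marker is still live at that time. Hence $x$ is not free at $t_{i+1}$, and it cannot be tied to a follower other than $y$. By (E2) it is tied to $y$.

By induction, $\gamma^{t_j}(x)=\alpha^{t_j}(y)$ for all $j\ge i$. □

**Claim 5.** *If $i\ge1$ and $x<t_{i-1}$ is free at stage $t_i$, then $\gamma(x)$ is infinite.*

**Proof.** Choose $z=\langle y',t'\rangle$ in the left part of $\gamma^{t_i}(x)$ with $t_{i-1}\le t'<t_i$. Let $y$ be a watched follower created before $t_{i+1}$. We show that $z$ is not in the left part of $\alpha^{t_{i+1}}(y)$.

By Claim 1, whenever $y$ began a move before stage $t_{i+1}$, its newest marker had date at most $t_{i-1}$. So all markers which it copied from $Q$ have date less than $t_{i-1}$. Its only possible own marker with date in $[t_{i-1},t_i)$ is $\langle y,t_{i-1}\rangle$. If this marker exists, it was live at the beginning of stage $t_i$, and so it differs from $z$ because $x$ was free.

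Therefore $x$ is not tied at $t_{i+1}$, and by (E2) it is free. By induction it is free at all later expansionary stages. So the left part of $\gamma(x)$ contains numbers $\langle y',t'\rangle$ with $t'$ arbitrarily large. □

We can now reduce $\alpha$ to $\gamma$. Given a watched follower $y$, take a stage $t_i$ after its creation. Condition (E1) supplies an $x$, and $\gamma(x)=\alpha(y)$ by Claim 4.

Given an unwatched follower $y$, we have $\alpha(y)=Q\oplus\beta(h(y))$ by Claims 2 and 3. Find a follower $y'$ with $h(y')=h(y)$ which is created with owner $\tau0$ at some stage $t_i$. It is watched, keeps its owner, and moves at every later $t_j$. So $\alpha(y')=\alpha(y)$, and the previous case applies. Thus $\alpha\le\gamma$.

Finally we define $\mu$. Put $\mu(2n+1)=\beta(n)$. Given $x$, take the least $i\ge1$ with $x<t_{i-1}$.

- If $x$ is tied to $y$ at $t_i$, then $\gamma(x)=\alpha(y)$. Put $\mu(2x)=\beta(0)$.
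- If $x$ is free at $t_i$, let $\mu(2x)$ be the right part of $\gamma(x)$. By Claim 5 and (a), $\mu(2x)\in\mathcal B$ and $\gamma(x)=\hat\mu(2x)$.

The case distinction is computable. So $\mu\ge\beta$ is a computable numbering of $\mathcal B$, and $\gamma\le\alpha\oplus\hat\mu$. Also $\hat\mu\le\gamma\oplus\hat\beta$ and $\hat\beta\le\alpha\le\gamma$. Hence $\gamma$ is equivalent to $\alpha\oplus\hat\mu$. □

**Corollary 5.1.** *Let $\beta$, $\mathcal B$ and $\mathcal A$ be as in Theorem 5.1.*

(a) *The Rogers semilattice of $\mathcal A$ is isomorphic to the principal filter generated by $\beta$ in the Rogers semilattice of $\mathcal B$. The isomorphism preserves and reflects $\le_X$ for every $X$.*

(b) *$X\in\operatorname{Spec}(\mathcal A)$ iff every computable numbering of $\mathcal B$ is $X$-reducible to $\beta$.*

(c) *If $\mathcal B$ is TxtBC-learnable, then so is $\mathcal A$.*

**Proof.** (a) Let $\mu,\nu\ge\beta$ be computable numberings of $\mathcal B$. Clearly $\mu\le_X\nu$ implies $\alpha\oplus\hat\mu\le_X\alpha\oplus\hat\nu$. Conversely, each $\hat\mu(x)$ is infinite, so $\hat\mu(x)=\alpha(y)$ implies $\mu(x)=\beta(h(y))$. Hence $\hat\mu\le_X\alpha\oplus\hat\nu$ implies $\mu\le_X\beta\oplus\nu\le\nu$. The map $\mu\mapsto\alpha\oplus\hat\mu$ is onto by Theorem 5.1(b).

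(b) This follows from (a), since $\mu\le_X\beta$ iff $\mu\oplus\beta\le_X\beta$.

(c) Let $M$ learn $\mathcal B$. Given a sequence $\sigma$ with content $U\oplus V$, obtain $\sigma'$ by replacing each entry $2x+1$ by $x$ and every other entry by a pause. Output an index of the set which enumerates $U\oplus V$ and, once it finds $U\subseteq Q$, also enumerates $Q\oplus W_{M(\sigma')}$. By Theorem 5.1(a), on any text for a member of $\mathcal A$ almost all of these outputs are correct. □

A first application is that no spectrum can guarantee learnability.

**Corollary 5.2.** *There is a computable family whose computable numberings are all equivalent and which contains $Q\oplus W$ for a fixed c.e. set $Q$ and every c.e. set $W$. Every spectrum is the spectrum of a computable family which no learner, computable or not, TxtBC-learns.*

**Proof.** Apply Theorem 5.1 to $\beta(e)=W_e$, and call the result $\mathcal A_0$. By Corollary 5.1(b), all of its computable numberings are equivalent.

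For any computable family $\mathcal A_1$, consider $\{\{i\}\oplus L:i\le1,\ L\in\mathcal A_i\}$. Its computable numberings split computably into numberings of the two parts, so its spectrum is $\operatorname{Spec}(\mathcal A_1)$. A learner for it would yield a learner for all c.e. sets. Replacing each hypothesis by the least equivalent index would then contradict Gold's theorem [14], which holds for noncomputable learners too. □

## 6. TxtBC-learnable classes with prescribed spectra

A relation $S\subseteq\mathbb N^2$ is *total* if for every $n$ there is an $i$ with $(n,i)\in S$. A *selector* for $S$ is a function $f$ with $(n,f(n))\in S$ for all $n$. Let $\operatorname{Sel}(S)$ be the class of oracles which compute a selector.

**Theorem 6.1.**

(a) *The spectrum of any computable family is an intersection of countably many classes $\operatorname{Sel}(S)$ with $S$ total and $\Pi^0_2$.*

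(b) *Every such class $\operatorname{Sel}(S)$ is the spectrum of a computable TxtBC-learnable family.*

**Proof.** (a) The reductions of $\alpha$ to $\beta$ are the selectors for $\{(n,i):\alpha(n)=\beta(i)\}$.

(b) We adapt the coding of [1, Theorem 5.1] and then apply Theorem 5.1 above. Let
$$\nu(\langle n,z\rangle)=\{n\}\oplus(K\cup\{z\}),$$
and let $\mathcal B$ be the range of $\nu$. The learner which conjectures $\operatorname{content}(\sigma)\cup(\emptyset\oplus K)$ on $\sigma$ TxtBC-learns $\mathcal B$.

Since $S$ is $\Pi^0_2$, there is a computable function $q$ such that
$$(n,i)\in S\iff\forall r\ q(n,i,r)\in K.$$
Let $w_e(0),w_e(1),\dots$ list $K\cup W_e$, uniformly in $e$. Let $Z_{n,i,e}$ consist of those terms of the sequence
$$q(n,i,0),\ w_e(0),\ q(n,i,1),\ w_e(1),\ \dots$$
all of whose predecessors lie in $K$. These sets are uniformly c.e. The only element of $Z_{n,i,e}$ outside $K$ is the first term outside $K$, if there is one. Put
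$$\beta(\langle n,i,e\rangle)=\{n\}\oplus(K\cup Z_{n,i,e}).$$
All values of $\beta$ lie in $\mathcal B$, and
$$(n,i)\in S\ \&\ \{n\}\oplus W_e\in\mathcal B\ \Rightarrow\ \beta(\langle n,i,e\rangle)=\{n\}\oplus W_e,\tag{5}$$
$$(n,i)\notin S\ \Rightarrow\ \beta(\langle n,i,e\rangle)\ne\{n\}\oplus K.\tag{6}$$
Since $S$ is total, (5) shows that $\beta$ is a numbering of $\mathcal B$.

Let $f$ be a selector and $\mu$ a computable numbering of $\mathcal B$. From $x$ we can compute $n$ and $e$ with $\mu(x)=\{n\}\oplus W_e$. By (5), $\mu(x)=\beta(\langle n,f(n),e\rangle)$. So $\mu\le_f\beta$.

Conversely, fix $z_0\in K$. By (6), a reduction of $\nu$ to $\beta$ sends $\langle n,z_0\rangle$ to some $\langle n,i,e\rangle$ with $(n,i)\in S$. So it computes a selector.

By Corollary 5.1, the family obtained from $\beta$ is TxtBC-learnable and has spectrum $\operatorname{Sel}(S)$. □

**Corollary 6.1.** *Each of the following classes is the spectrum of a computable TxtBC-learnable family:*

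(a) *the oracles which make two given computable numberings of an arbitrary family equivalent;*

(b) *the cone above any set $D$ which is c.e. in a $\Delta^0_2$ set $C\le_T D$, in particular above any $\Delta^0_2$ set;*

(c) *the oracles of PA degree, and likewise the oracles computing a diagonally noncomputable (DNC) function.*

*Neither class in (c) is the spectrum of a TxtEx-learnable family, although both contain $K$.*

**Proof.** For (a), join the relations for the two directions of reduction.

For (b), let $f(n)=0$ if $n\notin D$, and let $f(n)=s+1$ if $n$ appears at step $s$ of a fixed $C$-computable enumeration of $D$ without repetitions. Then $f\equiv_T D$, and the graph of $f$ is $\Pi^0_2$.

For (c), let $(n,i)\in S$ iff $\varphi_n(n)$ does not converge to $i$. For the PA degrees, add the condition $i\le1$. Both classes omit $\emptyset$ and, by the hyperimmune-free basis theorem, contain a set of hyperimmune-free degree. So Corollary 3.1 gives the last assertion. □

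Every spectrum contains $\emptyset''$, but not every degree below $\mathbf 0''$ occurs. The following argument is the one used for isomorphisms in [13], relativized to $K$.

**Proposition 6.1.** *Some degree strictly between $\mathbf 0'$ and $\mathbf 0''$ is not the degree of any computable family.*

**Proof.** Take a 2-generic set $G\le_T\emptyset''$, so that $K<_T G\oplus K<_T\emptyset''$. Suppose that $\Phi^{G\oplus K}$ reduces $\alpha$ to $\beta$, where both numberings are computable.

Consider the strings $\rho$ such that $\Phi^{\rho\oplus K}(n){\downarrow}=m$ for some $n,m$ with $\alpha(n)\ne\beta(m)$. They form a $\Sigma^0_2$ set containing no initial segment of $G$. So some $\sigma\sqsubseteq G$ has no extension in this set. Searching through the extensions of $\sigma$ gives $\alpha\le_K\beta$.

Hence every spectrum which contains $G\oplus K$ contains $K$. □

## 7. Conclusion

Explanatory learnability restricts the translations between numberings well below the halting problem. The degrees of the computable TxtEx-learnable families are exactly the self-correcting ones, and families of finite sets already realize all of them. Behaviorally correct learnability is compatible with every translation problem which a pair of computable numberings can pose.

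We have not determined which infinite intersections occur in Theorems 3.1(a) and 6.1(a). In particular, the following is open.

**Open Problem 1.** Is the spectrum of every computable family also the spectrum of a computable TxtBC-learnable family?

Each nonzero degree supplied by Corollary 4.1 bounds a nonzero c.e. degree. We do not know whether this is necessary.

**Open Problem 2.** Can a computable TxtEx-learnable family have minimal degree?
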